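# Event Triggering Doubles the Order at Which Single-Input Linear Systems Approach Their Optimal Ultimate Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the worst-case performance of a networked loop approaches that of unrestricted feedback as communication improves. The plant is a controllable single-input linear system of order at least two, with unconstrained input and a disturbance bounded in Euclidean norm. Performance is the ultimate bound on a quadratic control Lyapunov function. The sensor sends at most $R$ packets in any unit of time, each delayed by at most $\Delta$. For large $R$ and small $\Delta$, the least excess over the optimal bound has order $\Delta+1/R$ for time-triggered and self-triggered schemes, and order $\Delta+1/R^2$ for event-triggered schemes. The lower bounds allow packets of infinite precision and arbitrary use of timing. The upper bounds use a fixed number of bits per packet. The advantage persists, up to logarithmic factors, when the information in the transmission times is also counted.

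## I. Introduction

An event-triggered sensor saves communication when the disturbance is mild. A channel, however, must be sized for the worst disturbance, and that disturbance may be chosen to cause events. It is therefore unclear whether event triggering improves the guaranteed performance at a guaranteed rate. We show that, for single-input plants near the optimal ultimate bound, it reduces the required rate to the order of the square root of the time-triggered rate.

*Literature Review:* Tallapragada and Cortés [1] keep a quadratic Lyapunov function below a prescribed envelope using bounded packets, despite delays and disturbances. They ask whether sampling based on the state has an advantage over scheduled sampling. They leave open the rate needed under disturbances, and how performance trades against the delay and size of packets. Their necessary rate does not involve the ultimate bound.

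Bounds relating rate and cost under periodic sampling appear in [2], [3]. Recent work treats $H_\infty$ performance for disturbance-free plants [4] and input-to-state stabilization [5]. Event triggering can reduce the payload needed for stabilization because event times carry information [6]–[8]. The gain proved here has a different origin, since it survives when that information is counted.

For a scalar integrator driven by white noise, event-based sampling gains a constant factor over periodic sampling [9]. For the worst-case $\ell_2$ gain in discrete time, Antunes and Hespanha [10] prove, under mild assumptions, that it cannot improve both the gain and the rate of optimal periodic control. We know of no earlier result giving the order of either trade-off near the optimal ultimate bound.

Several of our tools have precedents. Letting the tolerated error grow with the unused performance margin comes from [1] and [11]. Maximal invariant sets are classical in differential games [12], and the stability of switching feedback in linear games with scalar control is studied in [13]. The link between smooth Lyapunov functions and robustness to measurement errors is developed in [14]. Our encoder adapts send-on-delta with linear prediction [15]. The square root in its analysis is the one familiar from polygonal approximation of convex curves [16].

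*Statement of Contributions:* We consider any controllable single-input plant of order $n\ge2$ with unconstrained input, together with the disturbance model and Lyapunov function of [1]. Let $J_*$ be the least ultimate bound under unrestricted communication, and measure rates over time windows of unit length. For large $R$ and small $\Delta$, we prove that the best event-triggered and self-triggered schemes satisfy
$$
J_{\rm ev}(R,\Delta)-J_*\asymp \Delta+R^{-2},\qquad J_{\rm self}(R,\Delta)-J_*\asymp \Delta+R^{-1}.
$$
Periodic transmission attains the second order.

The first contribution is the pair of lower bounds, which need no formula for $J_*$. The second is a nonlinear feedback, with a convex barrier function, that loses performance only in proportion to the encoding error. It requires no smoothness of the optimal invariant set. The third is an event-triggered design with $11n+2$ bits per packet. Its analysis shows that a disturbance that causes many events must waste part of its strength.

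*Organization:* Section II sets up the problem and Section III proves the lower bounds. Section IV constructs the feedback. Section V gives the event-triggered design and the resulting trade-off. Section VI revisits the example of [1] and Section VII concludes. Two auxiliary lemmas are proved in the appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbb B(z,a)$ for a closed ball. The letters $c,C$ denote positive constants that depend only on the data $(A,B,P,\nu)$ and may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Statement

Consider the plant
$$
\dot x=Ax+Bu+\nu v,\qquad x(0)=0,\qquad |v(t)|\le1, \tag{1}
$$
where $x\in\mathbb R^n$, $n\ge 2$, $u\in\mathbb R$, $\nu>0$, and the disturbance $v$ is a Borel function. The pair $(A,B)$ is controllable. As in [1], $V(x)=x^TPx$, where $P\succ0$ satisfies $P(A+BK)+(A+BK)^TP\prec0$ for some $K$. These assumptions hold throughout. Remark V.5 treats nonzero initial states.

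A signal depending on $v$ is *causal* if its restriction to each $[0,t]$ is determined by that of $v$. For a signal $\xi$ that is bounded uniformly in $t$ and $v$, let
$$
[\![\xi]\!]=\limsup_{t\to\infty}\ \sup_v|\xi(t)|,
$$
and let $[\![\xi]\!]=\infty$ otherwise. The *cost* of a causal, locally integrable input is $J=[\![\sqrt{V(x)}]\!]$. Its infimum over all such inputs is $J_*$. An envelope with steady-state value $V_0$, as required in [1], implies $J^2\le V_0$.

A *scheme* consists of an encoder and a decoder. The encoder sends packets at times $t_1<t_2<\cdots$. The times and contents of the packets sent in $[0,t]$ are determined by $v$ on $[0,t]$. Each packet is delayed by at most $\Delta$. The input on $[0,t]$ is determined by the contents and arrival times of the packets received in $[0,t]$. The cost of a scheme is taken in the worst case over the delays.

A scheme has *rate* $R$ if, for every $v$, each interval $[t,t+1]$ contains at most $R$ transmission times. It is *self-triggered* if $t_{k+1}$ is determined by the times and contents of the first $k$ packets. This includes every fixed schedule. We denote by $J_{\rm ev}(R,\Delta)$ the infimal cost of all schemes of rate $R$, and by $J_{\rm self}(R,\Delta)$ that of the self-triggered ones.

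We now fix coordinates. Multiply the state by $P^{1/2}$, and then use the Gram–Schmidt basis of $B,AB,\dots$ in reverse order. This gives
$$
V(x)=|x|^2,\qquad \dot x=Ax+Bu+Gv,
$$
where $G$ is invertible, $B$ is a nonzero multiple of the last basis vector, $A_{i,i+1}\neq0$, and $A_{ij}=0$ for $j>i+1$. For $j<n$, the vector $x^j=(x_1,\dots,x_j)$ obeys
$$
\Sigma_j:\qquad \dot x^j=F_jx^j+g_jx_{j+1}+G_jv .
$$
Here $G_j$ consists of the first $j$ rows of $G$, $g_j$ is a nonzero multiple of the last basis vector of $\mathbb R^j$, and $(F_j,g_j)$ is controllable.

An *ideal law* for $\Sigma_j$ is a causal measurable choice of the signal $x_{j+1}$, regarded as an input, such that $[\![x^{j+1}]\!]<\infty$. Convex combinations of ideal laws are ideal laws. Define
$$
J_j=\inf[\![x^{j+1}]\!],\qquad J_j^\circ=\inf[\![x^{j}]\!],
$$
both over the ideal laws for $\Sigma_j$. Clearly $J_1\le\dots\le J_{n-1}\le J_*$. Averaging $\Sigma_1$ over time under a constant disturbance gives
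$$
J_1\ge |G_1|/\sqrt{F_1^2+g_1^2}>0. \tag{2}
$$

We put $r_*=J_{n-1}$ and $x=(z,y)$ with $y$ scalar, and write $\Sigma_{n-1}$ as
$$
\dot z=Fz+gy+Ev. \tag{3}
$$
Corollary V.3 will show that $J_*=r_*$.

## III. Lower Bounds on the Achievable Performance

A decoder that cannot see the recent disturbance must leave room for it. We show that an ideal law can convert this room into a better bound, so the scheme cannot be close to optimal.

Given $r>0$ and $b\in(0,1]$, a vector $x$ with $|x|\le r$ has *margin* $\mu$ if $\langle o,x\rangle\le r-\mu$ for every unit vector $o$ whose last coordinate has modulus at least $b$.

**Lemma III.1** *(Mixing).* Let $|x|\le r$, and let $x'=(z',y')$ with $|z'|\le r'$ and $|y'|\le M$. Let $\mu>0$ and $\lambda=\mu/(\mu+M)$. If $x$ has margin $\mu$, or if $y'=0$, then
$$
|(1-\lambda)x+\lambda x'|\le(1-\lambda)r+\lambda(r'+Mb).
$$

*Proof.* Take the inner product with a unit vector $o$. If $y'=0$, or the last coordinate of $o$ has modulus below $b$, then $\langle o,x'\rangle\le r'+Mb$ and the bound follows. Otherwise the inner product is at most $(1-\lambda)(r-\mu)+\lambda(r'+M)=(1-\lambda)r+\lambda r'$. ∎

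Let $\Pi_j$ be the orthogonal projection onto the row space of $G_j$, and put $G_n=G$. The rows of $G$ are independent. By compactness, there is $c_b>0$ such that, for $2\le j\le n$,
$$
|G_j^To|-|\Pi_{j-1}G_j^To|\ge c_b\quad\text{for all unit } o\in\mathbb R^j\text{ with }|o_j|\ge b. \tag{4}
$$

The next lemma says that removing the input from the performance measure strictly lowers the optimum. Its proof is in the appendix.

**Lemma III.2** *(Strict Gain from a Free Input).* For $1\le j<n$, we have $J_j^\circ<J_j$.

**Proposition III.3** *(A Margin Implies Suboptimality).* There are constants $b,\varepsilon_0,c>0$ with the following property. Consider an ideal law for (3) and a measurable set $\mathcal T$ of times. Assume that the indicator of $\mathcal T$ is causal and that $\mathcal T$ has measure at most $\varepsilon_0$ in each unit interval. Suppose that, from some time on and for all $v$, we have $|x(t)|\le r$, and $x(t)$ has margin $\mu$ whenever $t\notin\mathcal T$. Then $r\ge r_*+c\mu$.

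*Proof.* By Lemma III.2, fix an ideal law $(z_0,y_0)$ with $[\![z_0]\!]<r'<r_*$ and $|y_0|\le M-1$. Fix $K_0$ with $F+gK_0$ Hurwitz. Define a new law by $y'=0$ on $\mathcal T$ and $y'=y_0+K_0(z'-z_0)$ elsewhere. The difference $e=z'-z_0$ satisfies
$$
\dot e=(F+gK_0)e-\mathbf 1_{\mathcal T}\,g(y_0+K_0e).
$$
Variation of constants gives $\sup_{[0,t]}|e|\le C\varepsilon_0(1+\sup_{[0,t]}|e|)$. For small $\varepsilon_0$ we therefore have $[\![z']\!]<r'$ and $|y'|\le M$.

Choose $b$ with $r''=r'+Mb<r_*$. Lemma III.1 applies at all late times, so $r_*\le(1-\lambda)r+\lambda r''$. Hence $r-r_*\ge\mu(r_*-r'')/M$. ∎

**Theorem III.4** *(Necessary Loss of Performance).* For all sufficiently large $R$ and sufficiently small $\Delta\ge0$,
$$
J_{\rm ev}(R,\Delta)\ge r_*+c(\Delta+R^{-2}),\qquad J_{\rm self}(R,\Delta)\ge r_*+c(\Delta+R^{-1}).
$$
This holds for packets of unlimited size, even if every delay is known to equal $\Delta$.

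*Proof.* Let every delay equal $\Delta$. Take a scheme of finite cost and let $r$ exceed that cost. From some time on, $|x(t)|\le r$ for all disturbances, and we consider only such times. Put $\Pi=\Pi_{n-1}$, so that $E\Pi=E$.

*Delay and self-triggering.* Let $x$ be the response of the scheme to $\Pi v$. Its last coordinate is an ideal law for (3).

Suppose that every disturbance agreeing with $\Pi v$ on $[0,t-\tau]$ produces the same input on $[0,t]$. For a unit vector $o$ with $|o_n|\ge b$, replace the disturbance on $(t-\tau,t]$ by $G^To/|G^To|$. By (4),
$$
r\ge\langle o,x(t)\rangle+c_b\tau-C\tau^2 .
$$
So $x(t)$ has margin $c_b\tau/2$ if $\tau$ is small.

With $\tau=\Delta$, the supposition always holds, and Proposition III.3 gives $r\ge r_*+c\Delta$.

For a self-triggered scheme, take $\tau=\varepsilon_0/(2R)$. The packets sent up to $t-\tau$ determine the next transmission time. The supposition thus holds outside $\mathcal T=\bigcup_k[t_k,t_k+\tau)$. This set has measure at most $2R\tau=\varepsilon_0$ in each unit interval, so $r\ge r_*+c/R$.

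*General schemes.* Let $\tau=\varepsilon_0/(24R)$ and $I_k=(k\tau,(k+1)\tau]$. Choose a unit vector $w$ with $Ew=0$. Then $\Pi w=0$, and $Gw$ is a nonzero multiple of the last basis vector. For $a\in(0,1/2]$ and independent fair signs $\omega_k$, feed the scheme the admissible disturbance
$$
\sqrt{1-a^2}\,\Pi v(t)+a\,\omega_kw,\qquad t\in I_k .
$$
Let $\bar x(t)$ be the mean state, which is a finite average for each $t$. Then $\bar x/\sqrt{1-a^2}$ is the response of (3) to $v$ under an ideal law.

For $t\in I_k$, let $\theta(t)$ be the probability, over the earlier signs, that at least one value of $\omega_k$ leads to a transmission in $(k\tau,t]$. Put $t$ in $\mathcal T$ if $\theta(t)>1/2$ or $t-k\tau<\varepsilon_0\tau/6$. This set is causal. It is measurable because $\theta$ is monotone on each $I_k$.

If $\theta>1/2$ somewhere on $I_k$, then $I_k$ contains a transmission with probability above $1/4$. At most $3/\tau$ of the $I_k$ meet a given unit interval, and together they contain at most $3R$ transmissions. Thus $\mathcal T$ has measure at most $12R\tau+\varepsilon_0/2=\varepsilon_0$ in that interval.

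Let $t\in I_k\setminus\mathcal T$. With probability at least $1/2$, both values of $\omega_k$ give the same input on $[0,t]$. The two states then differ by
$$
D=2a\int_0^{t-k\tau}e^{As}Gw\,ds .
$$
For small $\tau$ and a unit vector $o$ with $|o_n|\ge b$, we have $|\langle o,D\rangle|\ge ca\tau$. Both states have norm at most $r$, so the inner product of their mean with $o$ is at most $r-|\langle o,D\rangle|/2$. Hence $\bar x(t)$ has margin $ca\tau$.

Proposition III.3 gives $r/\sqrt{1-a^2}\ge r_*+c'a\tau$ for a constant $c'>0$. Therefore
$$
r\ge r_*+c'a\tau/2-a^2r_* .
$$
Taking $a=c'\tau/(4r_*)$ yields $r\ge r_*+c/R^2$. Combining the bounds proves the theorem. ∎

## IV. Near-Optimal Feedback Under Encoding Errors

### A. The Optimal Invariant Set

For $r>r_*$, let $\Omega_r$ be the set of initial states of (3) from which some causal measurable input keeps $|(z,y)|\le r$ for all $t\ge0$ and all $v$. Define
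$$
\Omega=\bigcap_{r>r_*}\Omega_r,\qquad \rho_*(z)=\sqrt{r_*^2-|z|^2},\qquad \zeta(p)=\langle p,g\rangle,\qquad \|p\|=|E^Tp| .
$$
Since $E$ has full row rank, $\|\cdot\|$ is an inner-product norm. The following lemma is proved in the appendix.

**Lemma IV.1** *(Properties of $\Omega$).* The set $\Omega\subset\mathbb B(0,r_*)$ is compact and convex, and contains $0$ in its interior. Moreover:

1. If $z$ maximizes $\langle p,\cdot\rangle$ over $\Omega$, then $\langle p,Fz\rangle-|\zeta(p)|\rho_*(z)+\|p\|\le0$.
2. For all $z\in\Omega$, we have $\langle z,Fz\rangle+\|z\|\le C\rho_*(z)$.

Let $h(p)=\max_{z\in\Omega}\langle p,z\rangle$ and $\mathcal P=\{p:h(p)=1\}$. The gauge of $\Omega$ is $\gamma(z)=\max_{p\in\mathcal P}\langle p,z\rangle$. It is Lipschitz and satisfies $|z|\le r_*\gamma(z)$. For a target excess $\eta>0$, define the *slack*
$$
\sigma(z)=1+\eta-\gamma(z).
$$

### B. A Barrier Function Robust to Encoding Errors

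At a point with outward normal $p$, the best input has the sign of $-\zeta(p)$. The boundary of $\Omega$ may have corners, so states that the decoder cannot distinguish may call for opposite inputs. We resolve this by perturbing the gauge and then averaging it.

**Proposition IV.2** *(Robust Barrier Function).* There are constants $c_0,L>0$ such that the following holds for all $\eta\in(0,1/10]$ and $\ell\in[\eta/4,1/10]$. There is a convex $C^1$ function $\Psi_\ell$, defined on a ball about $0$ containing $\{\sigma\ge\ell/3\}$, with $|\Psi_\ell-\gamma|\le\ell/100$. For each $\hat z$ with $\sigma(\hat z)\in[0.4\ell,2.5\ell]$, there is a number $Y_\ell(\hat z)$ such that, whenever
$$
|z-\hat z|\le c_0\ell,\qquad|y-Y_\ell(\hat z)|\le c_0\ell,\qquad|v|\le1,
$$
we have:

1. $|(z,y)|\le(1+\eta)r_*$.
2. $\langle\nabla\Psi_\ell(z),Fz+gy+Ev\rangle\le L\ell$, and this quantity is nonpositive if $\ell=\eta/4$.
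3. $1/L\le\|\nabla\Psi_\ell(z)\|\le L$.

*Proof.* Let $\varepsilon>0$ be a small constant, and put $s=\varepsilon\ell$ and $a=\varepsilon^2\ell$. The constants $c,C$ in this proof do not depend on $\varepsilon$. Define
$$
r=r_*(1+\eta-\ell/4),\qquad\rho(z)=\sqrt{r^2-|z|^2},\qquad S=\{\ell/3<\sigma<3\ell\}.
$$
On $S$ we have $\gamma>0.7$, $r_*\gamma\le r-c\ell$ and $\rho^2\ge c\ell$.

Set $\psi(p)=0$ if $\zeta(p)=0$. Otherwise set
$$
\psi(p)=\kappa+\sqrt{\kappa^2+|\zeta|\,|p|},\qquad\kappa(p)=-\operatorname{sgn}(\zeta)\,\langle p,Fg\rangle .
$$
This function is a proxy for the time that a solution of $\dot p=-F^Tp$ needs to reach $\{\zeta=0\}$. It is nonnegative, positively homogeneous and lower semicontinuous. For $\zeta\ne0$, it satisfies
$$
|\zeta|\,|p|=\psi(\psi-2\kappa). \tag{5}
$$

For $|z|<r$, define
$$
\Gamma(z)=\max_{p\in\mathcal P}\big[\langle p,z\rangle-s\min\{\psi(p),\rho(z)\}\big].
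$$
This function is convex because $\rho$ is concave, and $\gamma-Cs\le\Gamma\le\gamma$.

Select a maximizer $p(z)$ as follows. If $\Gamma(z)=\gamma(z)-s\rho(z)$, take a maximizer of $\langle\cdot,z\rangle$ on $\mathcal P$. It satisfies $\psi(p(z))\ge\rho(z)$, and we put $\pi(z)=p(z)+sz/\rho(z)$. Otherwise take any maximizer. It satisfies $\psi(p(z))<\rho(z)$, and we put $\pi(z)=p(z)$. In both cases $\pi(z)$ is a subgradient of $\Gamma$ at $z$. In particular $\pi=\nabla\Gamma$ almost everywhere, so $\pi$ and $p$ are measurable.

*Step 1: The perturbation nearly preserves invariance.* We claim that, for $z\in S$ and $p=p(z)$,
$$
\langle p,Fz\rangle-\rho(z)|\zeta(p)|+\gamma(z)\|p\|\le Cs. \tag{6}
$$
Let $\mu=|\zeta(p)|/\rho(z)$ and $q=F^Tp+\mu z$. If $z_0$ maximizes $\langle p,\cdot\rangle$ over $\Omega$, then Lemma IV.1(1) and the Cauchy–Schwarz inequality give
$$
\langle q,z_0\rangle\le\mu\big(\rho(z)\rho_*(z_0)+\langle z,z_0\rangle\big)-\|p\|\le\mu rr_*-\|p\| .
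$$
The directional derivative of $h$ at $p$ along $q$ is the maximum of $\langle q,z_0\rangle$ over these $z_0$, so it obeys the same bound.

By homogeneity, for all $p'$ and with equality at $p'=p$,
$$
\langle p',z\rangle\le
\begin{cases}\gamma(z)h(p') & \text{if }\psi(p)\ge\rho(z),\\ \Gamma(z)h(p')+s\psi(p') & \text{if }\psi(p)<\rho(z).\end{cases} \tag{7}
$$
In the second case, we check that the upper right derivative of $\psi$ at $p$ along $q$ is at most $C$.

Suppose first that $\zeta(p)\ne0$, and let $m=\sqrt{\kappa^2+|\zeta||p|}$. By (5), $|\zeta||p|\le2m\psi<2m\rho$. Hence $\mu\le Cm$ and $|q|\le C$. Along $q$, the derivatives of $\kappa$ and $|p|$ are bounded, and that of $|\zeta|$ is $-\kappa+O(\mu)=O(m)$. Since $|\kappa|+|\zeta|\le Cm$, the derivative of $m^2$ is $O(m)$. So the derivative of $\psi=\kappa+m$ is bounded.

Suppose next that $\zeta(p)=0$. Then $\mu=0$ and $\zeta(p+tq)=t\langle p,Fg\rangle$. If $\langle p,Fg\rangle=0$, then $\psi(p+tq)=0$. Otherwise $\kappa(p+tq)=-|\langle p,Fg\rangle|+O(t)$, and (5) gives $\psi(p+tq)\le Ct$ for small $t>0$.

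Differentiating (7) along $q$ now gives
$$
\langle p,Fz\rangle+\mu|z|^2\le\theta(\mu rr_*-\|p\|)+Cs,
$$
where $\theta>0$ is $\gamma(z)$ or $\Gamma(z)$. Since $\theta r_*\le r$ and $\theta\ge\gamma(z)-Cs$, this proves (6).

*Step 2: Choice of the input.* Fix $\hat z$ and let $U=\mathbb B(\hat z,2a)$. For small $\varepsilon$, we have $U\subset S$, and $\rho$ varies by at most a factor of two on $U$. Let $\hat\rho=\max_U\rho$.

Take $z_1,z_2\in U$ and put $p_i=p(z_i)$. Write $\zeta_i,\kappa_i,\psi_i$ for the values at $p_i$. We claim that
$$
\zeta_1>0>\zeta_2\quad\Longrightarrow\quad\hat\rho\,(|\zeta_1|+|\zeta_2|)\le C\varepsilon|p_1-p_2|^2. \tag{8}
$$
Let $p_0$ be the point of the segment $[p_1,p_2]$ with $\zeta(p_0)=0$. Put $\chi_i=\min\{\psi_i,\rho(z_i)\}$. Since $h(p_0)\le1$, $\psi(p_0)=0$ and $\Gamma(z_i)>0$,
$$
\langle p_0,z_i\rangle\le\Gamma(z_i)=\langle p_i,z_i\rangle-s\chi_i .
$$
It follows that $\langle p_1-p_2,z_1\rangle\ge s\chi_1$ and $\langle p_2-p_1,z_2\rangle\ge s\chi_2$. Adding these and using $|z_1-z_2|\le4a$ gives
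$$
\chi_1+\chi_2\le4\varepsilon|p_1-p_2| .
$$

If $\chi_i=\rho(z_i)$ for some $i$, then (8) follows from $|\zeta_1|+|\zeta_2|=\langle p_1-p_2,g\rangle$. Otherwise $2\kappa_i\le\psi_i\le4\varepsilon|p_1-p_2|$ for both $i$. Also $\kappa_1+\kappa_2=-\langle p_1-p_2,Fg\rangle$, so $|\kappa_i|\le C|p_1-p_2|$. Now (5) gives (8).

Let $\hat p=p(\hat z)$. We have $|p_1-p_2|^2\le2|p_1-\hat p|^2+2|p_2-\hat p|^2$. By (8), the inequality $\hat\rho|\zeta(p)|\le2C\varepsilon|p-\hat p|^2$ therefore cannot fail at two points of $U$ where $\zeta(p)$ has opposite signs. Choose $\varsigma\in\{\pm1\}$ such that it holds wherever $\varsigma\zeta(p)>0$, and set $Y_\ell(\hat z)=\varsigma\hat\rho$. Then, throughout $U$,
$$
\zeta(p)Y_\ell(\hat z)+\rho|\zeta(p)|\le C\varepsilon|p-\hat p|^2. \tag{9}
$$

*Step 3: Averaging.* For $|z|<r-a$, let $\operatorname{avg}$ denote the average over $\mathbb B(z,a)$, and set $\Psi_\ell(z)=\operatorname{avg}\Gamma$. This function is convex and $C^1$, with $\nabla\Psi_\ell=\operatorname{avg}\pi$ and $|\Psi_\ell-\gamma|\le C\varepsilon\ell$.

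Put $c_0=\varepsilon^2/2$, and let $z,y,v$ be as in the statement. The point $(z,y)$ is within $3a$ of a point of norm $r$, which proves claim 1. Claim 3 follows from $|\pi|\le C$ on $S$ and
$$
\langle\nabla\Psi_\ell(z),z\rangle\ge\Psi_\ell(z)-\Psi_\ell(0)\ge1/2 .
$$

For claim 2, put $f=Fz+gy+Ev$ and let $z'\in\mathbb B(z,a)\subset U$. Lemma IV.1(2), applied at $z'/\gamma(z')$, gives $\langle z',Fz'\rangle+\|z'\|\le C\rho(z')+C\ell$. Since $|y|+\ell\le C\rho(z')$, we obtain $\langle z',f\rangle\le C\rho(z')$. Thus $\langle\pi(z')-p(z'),f\rangle\le Cs$.

Combine this with (6) and (9), and put $\bar p=\operatorname{avg}p$. The result is
$$
\langle\nabla\Psi_\ell(z),f\rangle\le\operatorname{avg}\big[(1-\gamma)\|p\|\big]-\big(\operatorname{avg}\|p\|-\|\bar p\|\big)+C\varepsilon\operatorname{avg}|p-\hat p|^2+Cs. \tag{10}
$$
We show that the second term absorbs the third. Choose $p_c\in\mathcal P$ such that $\bar p$ is a nonnegative multiple of $p_c$. Radial projection from the unit sphere of $\|\cdot\|$ onto $\mathcal P$ is Lipschitz. Therefore
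$$
\operatorname{avg}\|p\|-\|\bar p\|=\tfrac12\operatorname{avg}\Big[\|p\|\,\Big\|\frac p{\|p\|}-\frac{p_c}{\|p_c\|}\Big\|^2\Big]\ge c\operatorname{avg}|p-p_c|^2 .
$$

Let $o$ be a unit vector in the direction of $\pi(\hat z)-p_c$. For $z'\in\mathbb B(\hat z+ao/4,a/8)\subset\mathbb B(z,a)$, monotonicity of subgradients gives
$$
\langle\pi(z')-p_c,z'-\hat z\rangle\ge\langle\pi(\hat z)-p_c,z'-\hat z\rangle\ge\tfrac a8|\pi(\hat z)-p_c| .
$$
Hence $|\pi-p_c|\ge|\pi(\hat z)-p_c|/3$ on a fixed fraction of $\mathbb B(z,a)$. On $U$ we also have $|\pi-p|^2\le Cs^2/\ell\le Cs$. Together these yield
$$
\operatorname{avg}|p-\hat p|^2\le C\operatorname{avg}|p-p_c|^2+Cs .
$$

For small $\varepsilon$, the right side of (10) is therefore at most $\operatorname{avg}[(1-\gamma)\|p\|]+C\varepsilon\ell$. On $S$ we have $1-\gamma\le3\ell-\eta$, which equals $-\ell$ when $\ell=\eta/4$. This proves claim 2. ∎

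## V. Event-Triggered Control with Bounded Packets and Non-Instantaneous Transmission

### A. Encoder and Decoder

We use three small constants, chosen in the order $\ell_0\le1/10$, $c_1$, $c_2$. Let $0<\eta\le\ell_0$. The *levels* are the numbers $\ell=2^j\eta/4\le\ell_0$ with integer $j\ge0$, and the largest is the *top* level. The level serves as a rough estimate of the slack. The error threshold at level $\ell$ is $\delta=c_1\ell$. Time is divided into slots of length $\tau=c_2\eta$, and we assume $\Delta\le\tau$.

The encoder and decoder both hold a level $\ell$, an estimate $\hat x=(\hat z,\hat y)$ and a predicted disturbance $\hat v$. They start at the top level with $\hat x=0$ and $\hat v=0$. Between updates, $\ell$ and $\hat v$ are constant and $\dot{\hat x}=A\hat x+Bu+G\hat v$. The scaled error $e=G^{-1}(x-\hat x)$ then obeys
$$
\dot e=G^{-1}AGe+v-\hat v. \tag{11}
$$

At each slot boundary $t$, any pending update is performed first. The decoder then chooses $u$ on the next slot so that $\hat y$ moves linearly from $\hat y(t)$ to the *target* $Y_\ell(\hat z(t))$. At the top level, the target is $0$ instead.

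Let $t'$ be the latest update time, initially $0$. The encoder transmits at $t$ if any of the following holds:

- **(Ti)** $\sigma(z(t))\le\ell/2$, or $\ell$ is not the top level and $\sigma(z(t))\ge2\ell$.
- **(Tii)** $|e(t)|\ge\delta$.
- **(Tiii)** $t-t'\ge\sqrt\ell$.

The packet says whether to halve, double or keep the level, according to (Ti). It also carries a vector $q$ with $|q-e(t)|\le\delta/400$. We show below that $|e|\le2\delta$. A net of $1601^n$ points then suffices for $q$, so $11n+2$ bits suffice for the packet, with a symbol to spare.

The update takes place at $t+\tau$, when the packet has arrived whatever its delay. Both sides replace $\hat x$ by $\hat x+Gq$. If the level changes, they reset $\hat v$ to $0$. Otherwise they replace $\hat v$ by $\hat v+q/T$, where $T=t+\tau-t'$.

### B. Trigger Analysis

An *epoch* is a maximal time interval with constant level.

**Lemma V.1** *(Performance Guarantee).* For suitable $\ell_0,c_1,c_2$, the design is well defined, and at all times
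$$
|x|\le(1+\eta)r_*,\qquad|e|\le2\delta,\qquad|\hat v|\le2 .
$$
An epoch that ends by halving the level lasts at least $c$. In an epoch below the top level, after its first slot, claims 2 and 3 of Proposition IV.2 hold with the actual $y(t)$ at every point within $13|E|\delta$ of $z(t)$.

*Proof.* We use induction over the slots.

*Error.* By (11), $|\dot e|\le4$ for small $c_1$. The targets are bounded, so $|\dot z|\le C$. Choose $c_2$ so that, over one slot and at every level, $e$ changes by at most $\delta/400$, $z$ by at most $\delta$, and $\sigma(z)$ by at most $\ell/200$. Rule (Tii) then keeps $|e|\le2\delta$. Just after an update, $|e|\le\delta/100$, even if the level was halved.

*Prediction.* The interval between two consecutive updates has length $T\le2\sqrt\ell$. On it, let $W(\cdot)=\int_{t'}^{\,\cdot}(v-\hat v)$. For small $\ell_0$, (11) gives $|W-e|\le\delta/100+C\delta\sqrt\ell\le\delta/50$. Hence
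$$
|W|\le3\delta,\qquad|W(t+\tau)-q|\le\delta/40. \tag{12}
$$
If the level is kept, then (Tii) or (Tiii) held, so $T\ge\delta/5$. By (12), the new $\hat v$ is within $\delta/(40T)\le1/8$ of the mean of $v$ over the interval. Thus $|\hat v|\le2$.

*State.* By (Ti), every epoch after the initial one starts with $\sigma(z)\in[0.9\ell,1.1\ell]$. Throughout an epoch, $\sigma(z)\ge0.49\ell$. Below the top level, also $\sigma(z)\le2.01\ell$. For small $c_1$, the targets are therefore defined.

On each slot, $y$ is within $C\delta$ of a convex combination of the current and previous targets. Also, $z$ is within $C\delta$ of the two estimates at which they were computed. This $C$ does not depend on $c_1$ or $c_2$. Choose $c_1$ so that $(C+13|E|)\delta\le c_0\ell/2$.

Claim 1 of Proposition IV.2 is convex in $y$, so it gives $|x|\le(1+\eta)r_*$. For a zero target at the top level, we use $|z|\le r_*(1+\eta-\sigma(z))$ instead, decreasing $c_1$ if necessary. After the first slot of an epoch, both targets belong to the same level. Since claim 2 is affine in $y$, the last assertion of the lemma follows.

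*Halving.* Below the top level, halving requires $\Psi_\ell(z)$ to rise by at least $\ell/3$ after the first slot of the epoch. By claim 2, this takes time at least $1/(3L)$, and it is impossible when $\ell=\eta/4$. At the top level it takes time at least $c$, because $\ell>\ell_0/2$ and $|\dot z|\le C$. ∎

It remains to count the events. If the mean of $v$ changes between two intervals, then a weaker constant disturbance has the same integral over their union. The barrier inequality also holds for nearby paths, so this unused strength appears as a gain in slack.

**Theorem V.2** *(Event-Triggered Control with Square-Root Rate).* Let $0<\eta\le\ell_0$ and $\Delta\le c_2\eta$. For every disturbance and all delays, the design satisfies:

1. $V(x(t))\le(1+\eta)^2r_*^2$ for all $t\ge0$.
2. Packets have $11n+2$ bits and are at least $c_2\eta$ apart.
3. Each unit interval contains at most $C\eta^{-1/2}$ transmissions.

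*Proof.* Only claim 3 remains. Since updates follow transmissions by $\tau$, we count updates. Fix a unit interval and an epoch of level $\ell$. Let $r_0<\dots<r_N$ be the times of the updates that lie in both and keep the level. We show that
$$
N\le C\ell^{-1/2}. \tag{13}
$$
Put $I_k=[r_{k-1},r_k]$, whose length $T_k$ lies in $[\delta/5,2\sqrt\ell]$. At the top level this already proves (13), so consider a lower level.

Let $\bar v_k$ be the mean of $v$ on $I_k$, and let $\hat v_k$ be the prediction used there. Call $k\ge2$ *short* if (Tii) caused the update at $r_k$ and $T_k\le2T_{k-1}$. For such $k$, the estimates on $W$ give
$$
|\bar v_k-\hat v_k|\ge\frac\delta{2T_k},\qquad|\hat v_k-\bar v_{k-1}|\le\frac\delta{40T_{k-1}} .
$$
Hence $|\bar v_k-\bar v_{k-1}|\ge\delta/(4T_k)$. Let $I=I_{k-1}\cup I_k$, and let $\bar v$ be the mean of $v$ on $I$. Since $|v|\le1$,
$$
|I|(1-|\bar v|)\ge\frac12\int_I|v-\bar v|^2\ge\frac{T_{k-1}T_k}{2|I|}\,|\bar v_k-\bar v_{k-1}|^2\ge D_k:=\frac{\delta^2}{96T_k}.
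$$
Note that $D_k\le\delta$. Let $o$ be the unit vector along $E^T\nabla\Psi_\ell(z(r_k))$. The constant $v'=\bar v+D_ko/|I|$ has norm at most $1$. On $I$, define the comparison path
$$
z'(t)=z(t)+E\int_{r_{k-2}}^t(v'-v).
$$

By (12), $|\int_{r_{k-2}}^t(v-\hat v_k)|\le6\delta$ on $I$. Consequently $|\int_{r_{k-2}}^t(v-\bar v)|\le12\delta$ and $|z'-z|\le13|E|\delta$. Moreover, $\dot z'=Fz'+gy+Ev'+O(\delta)$. Lemma V.1 therefore gives
$$
\Psi_\ell(z'(r_k))\le\Psi_\ell(z(r_{k-2}))+L'\ell|I|
$$
for a constant $L'\ge L$. On the other hand, $z'(r_k)=z(r_k)+D_kEo$. Convexity and claim 3 of Proposition IV.2 give
$$
\Psi_\ell(z'(r_k))\ge\Psi_\ell(z(r_k))+D_k/L .
$$

So the function $\Phi(t)=L'\ell t-\Psi_\ell(z(t))$ rises by at least $D_k/L$ over $I$. It is nondecreasing on $[r_0,r_N]$. Its total rise there is at most $C\ell$, because the slack stays in $[0.49\ell,2.01\ell]$. Each $I_k$ is used at most twice, so $\sum_{\rm short}D_k\le C\ell$. Equivalently,
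$$
\sum_{k\text{ short}}\frac{\sqrt\ell}{T_k}\le C\ell^{-1/2}. \tag{14}
$$

Call $k$ an *anchor* if $k=1$, if $k$ is short, or if (Tiii) caused the update at $r_k$. Every other index has $T_k>2T_{k-1}$. An anchor $k$ is therefore followed by at most $\log_2(2\sqrt\ell/T_k)$ consecutive other indices. It follows that
$$
N\le4\sum_{k\text{ anchor}}\sqrt\ell/T_k .
$$
The term $k=1$ is at most $5\sqrt\ell/\delta\le C\ell^{-1/2}$. The indices due to (Tiii) have $T_k\ge\sqrt\ell$, so they contribute at most $\ell^{-1/2}$. With (14), this proves (13).

Between the starts of two epochs of the same level lies a complete epoch that ends by halving. By Lemma V.1, a unit interval thus meets at most $C$ epochs of each level. The total number of updates, including level changes, is at most $C\sum_{j\ge0}(2^j\eta/4)^{-1/2}\le C\eta^{-1/2}$. ∎

We can now state the main result.

**Corollary V.3** *(Trade-Off Between Performance, Delay and Rate).* Under the assumptions of Section II, $J_*=r_*>0$. There are $R_0,\Delta_0>0$ such that, for $R\ge R_0$ and $0\le\Delta\le\Delta_0$,
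$$
J_{\rm ev}(R,\Delta)-J_*\asymp\Delta+R^{-2},\qquad J_{\rm self}(R,\Delta)-J_*\asymp\Delta+R^{-1}.
$$
Both relations remain true if packets are limited to $11n+2$ bits. The second remains true if only periodic schemes are allowed.

*Proof.* Letting $\eta\to0$ in Theorem V.2, with $\Delta=0$, gives $J_*\le r_*$ and hence equality. The lower bounds are Theorem III.4.

For the first upper bound, take $\eta=\max\{\Delta/c_2,(C/R)^2\}$, with $C$ from Theorem V.2. For the second, take $\eta=\max\{\Delta,2/R\}/c_2$ and transmit at every slot boundary, using the spare symbol when no rule fires. ∎

**Remark V.4** *(Counting Timing Information).* The transmissions lie on a grid of spacing $\tau\ge cR^{-2}$. Over $N$ units of time, the encoder can produce at most $[(2+1/\tau)2^{11n+2}]^{RN}$ different records of times and contents. Its total information rate is therefore $O(R\log R)$. Without delay, an excess $\eta$ costs $O(\eta^{-1/2}\log(1/\eta))$ bits per unit time, timing included. Every self-triggered scheme needs at least $c/\eta$ packets in some unit interval. •

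**Remark V.5** *(Initial States and Exponential Envelopes).* Suppose that $x(0)$ lies in a known ball. The encoder can simulate a disturbance-free copy of the plant from $x(0)$ and drive it to zero exponentially with a standard periodic scheme such as [17]. It applies our design to the difference between the plant and the copy, and the decoder adds the two inputs. This adds a rate independent of $\eta$. It gives $V(x(t))\le(1+\eta)^2J_*^2+C'e^{-\beta t}$, where $C',\beta>0$ depend on the ball and the periodic scheme. This is an envelope of the form used in [1]. •

## VI. Example

For $n=2$, the appendix shows that (2) is an equality. In the original coordinates, with $p$ a unit vector orthogonal to $B$, this reads
$$
J_*^2=\frac{\nu^2}{p^TAP^{-1}A^Tp}.
$$
The example in [1] has
$$
A=\begin{bmatrix}1&-2\\1&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac1{12}\begin{bmatrix}27&-11\\-11&7\end{bmatrix},
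$$
so $J_*^2=17\nu^2/213$. For $\nu=0.01$ this is about $8.0\times10^{-6}$. The design in [1], with its fixed linear gain, certifies $V_0=5.3942$.

By Corollary V.3, with zero delay and small $\eta$, the value $V_0=(1+\eta)J_*^2$ requires a rate of order $1/\eta$ under any fixed schedule. With event triggering, order $1/\sqrt\eta$ is necessary and sufficient.

## VII. Conclusions

For controllable single-input linear plants of order at least two, we have found the order of the performance loss caused by delay and limited rate near the optimal ultimate bound. Delay costs first order under every scheme. Limited rate costs first order when transmission times are fixed by past packets, and second order when the sensor chooses them from the current state.

The analysis has limitations. The input is unconstrained, and the design may use inputs of order $1/\eta$. The sensor samples at a rate of order $1/\eta$, although it transmits far less often. The feedback uses the set $\Omega$, for which we have no formula when $n\ge3$. The lower bounds concern rates over windows of fixed length, and we have not proved them for long-run averages. Multiple inputs, input saturation and the leading constants remain open.

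## Appendix

*Proof of Lemma III.2.* We use induction on $j$. The input $x_2=-G_1v/g_1$ gives $J_1^\circ=0$, which is less than $J_1$ by (2).

Let $j\ge2$. Since $J_{j-1}^\circ<J_{j-1}\le J_j$, some ideal law for $\Sigma_{j-1}$, with input $w$ and state $\xi$, has $[\![\xi]\!]<J_j$. We first smooth its input. Choose $K_1$ with $F_{j-1}+g_{j-1}K_1$ Hurwitz. For $T>0$, solve
$$
T\dot f=w-f,\qquad\dot e=(F_{j-1}+g_{j-1}K_1)e-TF_{j-1}g_{j-1}f
$$
from zero initial values. Direct differentiation shows that $\xi'=\xi+e-Tg_{j-1}f$ is the response of $\Sigma_{j-1}$ to $w'=f+K_1e$. Also $|\xi'-\xi|\le CT$.

Fix $T$ so small that $[\![\xi']\!]<r'<J_j$ for some $r'$. The signal $w'$ starts at zero and is bounded and Lipschitz, uniformly in $v$. Solving the last row of $\Sigma_j$ for $x_{j+1}$ shows that $(\xi',w')$ is the state of $\Sigma_j$ under an ideal law. Let $|w'|\le M$, and fix $b$ with $r''=r'+Mb<J_j$.

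Now take $r\in(J_j,2J_j)$ and an ideal law for $\Sigma_j$ with $[\![x^{j+1}]\!]<r$. Let $X$ be its state in response to $\Pi_{j-1}v$. The vector $G_j(v-\Pi_{j-1}v)$ is a multiple of $g_j$, so a bounded input cancels it. Thus $X$ is also the response to $v$ under an ideal law.

We claim that, at late times, $X(t)$ has margin $\tau^2$ for a constant $\tau>0$ independent of $r$ and of the law. Suppose instead that $\langle o,X(t)\rangle>r-\tau^2$ for a unit vector $o$ with $|o_j|\ge b$. Let $\tilde X$ be the response of the original law when the disturbance $\Pi_{j-1}v$ is replaced by $G_j^To/|G_j^To|$ after time $t-\tau$.

On $[t-\tau,t]$, both states have norm at least $r-C\tau$. Since $|x^{j+1}|\le r$, the inputs of the original law along both have modulus at most $C\sqrt\tau$. By (4), for small $\tau$,
$$
\langle o,\tilde X(t)-X(t)\rangle\ge\tau(c_b-C\sqrt\tau)>\tau^2 .
$$
This gives $|\tilde X(t)|>r$, a contradiction.

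Lemma III.1 now yields $J_j^\circ\le(1-\lambda)r+\lambda r''$, with $\lambda>0$ independent of $r$. Letting $r\downarrow J_j$ completes the proof. ∎

*Proof of Lemma IV.1.* Each $\Omega_r$ is convex and symmetric about $0$. It contains the states reached at late times under an ideal law with $[\![x]\!]<r$, so it contains $0$. A law that keeps $|(z,y)|\le r$ also keeps $z$ in $\Omega_r$.

Adding a stabilizing linear feedback for a small initial offset shows that $\overline{\Omega_r}\subset\Omega_{r'}$ for $r'>r$. Hence $\Omega$ is compact, convex and symmetric. The support functions $h_r$ of $\Omega_r$ decrease to the support function $h$ of $\Omega$ as $r\downarrow r_*$. Below, $r\in(r_*,2r_*)$, and trajectories start at $z\in\Omega$ under a law that keeps $|(z,y)|\le r$.

*Claim 1.* Let $p\neq0$ and apply the constant disturbance $E^Tp/\|p\|$. Since $y(t)^2\le r^2-|z|^2+Ct$, for $T\le1$ we have
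$$
h_r(p)\ge\langle p,z(T)\rangle\ge h(p)+T\Big(\langle p,Fz\rangle+\|p\|-|\zeta(p)|\sqrt{r^2-|z|^2}-C|p|\sqrt T\Big).
$$
Let $r\downarrow r_*$, divide by $T$, and let $T\downarrow0$.

*Claim 2.* We may assume $\alpha=\langle z,Fz\rangle+\|z\|>0$. Apply the constant disturbance $E^Tz/\|z\|$. The function $f(t)=r^2-|z(t)|^2\ge y(t)^2$ satisfies
$$
\dot f\le-2\alpha+C_1(t+\sqrt f)
$$
for a constant $C_1$. If $\sqrt{f(0)}<\alpha/(2C_1)$, then $\dot f\le-\alpha$ on $[0,\alpha/(2C_1)]$. As $f\ge0$, this forces $f(0)\ge\alpha^2/(2C_1)$. In either case $\alpha\le C\sqrt{f(0)}$. Let $r\downarrow r_*$.

*Interior.* By symmetry and convexity, it suffices to exclude $\Omega\subset q^\perp$ with $q\ne0$. For such $q$, claim 1 applied to $\pm q$ gives
$$
|\zeta(q)|\rho_*(z)\ge\|q\|\qquad\text{for all }z\in\Omega. \tag{15}
$$

If $n=2$, the Lyapunov inequality evaluated at $(z,0)$ gives $F<0$. The law $y=gz/F$ then keeps $|(z,y)|\le|E|/\sqrt{F^2+g^2}$. Thus (2) is an equality and $|g|r_*<|E|$, which contradicts (15) at $z=0$.

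Let $n\ge3$. By (15), no nonzero vector is orthogonal to both $\Omega$ and $g$. So $\Omega$ spans $q^\perp$, and $0$ lies in its relative interior. Taking a nonzero $z$ in (15) gives $|\zeta(q)|r_*>\|q\|$.

Assume $\zeta(q)>0$, and choose $\bar y$ with $\|q\|/\zeta(q)<\bar y<r_*$. Start from $\varepsilon g$ with the input $y=-\bar y$. While $z$ is small, $\langle q,z\rangle$ decreases at a rate bounded away from zero. For small $\varepsilon>0$, the state therefore reaches $q^\perp$ in time $O(\varepsilon)$, with $|z|=O(\varepsilon)$ and $|(z,y)|\le r_*$ throughout. It arrives at a point of $\Omega$. Hence $\varepsilon g\in\Omega$, which contradicts $\Omega\subset q^\perp$. ∎

## References

[1] P. Tallapragada and J. Cortés, "Event-triggered stabilization of linear systems under bounded bit rates," *IEEE Trans. Autom. Control*, vol. 61, 2016; arXiv:1405.6196.

[2] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

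[3] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] V. Malik, V. Kostina, and B. Hassibi, "Rate-cost trade-offs in H-infinity control with initial state uncertainty," arXiv:2609.21270, 2026.

[5] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[6] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE Conf. Decision and Control*, 2006.

[7] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969, 2018.

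[9] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decision and Control*, 2002.

[10] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[11] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," arXiv:2108.12702, 2021.

[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[13] V. S. Patsko, "Switching surfaces in linear differential games," *J. Math. Sci.*, vol. 139, 2006.

[14] Yu. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, 1999.

[15] Y. S. Suh, "Send-on-delta sensor data transmission with a linear predictor," *Sensors*, vol. 7, 2007.

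[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[17] D. Liberzon, "On stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 48, 2003.
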